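\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\np}{n_{\rm p}}
\newcommand{\nuu}{n_{\rm u}}
\newcommand{\eps}{\varepsilon}

\title{Elementary proofs of the risk bounds for the analytic classifier in positive-unlabeled learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theory of the closed-form classifier that Kwon, Kim, Sugiyama, and Paik built from positive and unlabeled data.
Their excess risk bound rests on a uniform convergence theorem for kernel density estimators, and their estimation error bound rests on Talagrand's inequality.
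In this paper, we give short, self-contained proofs of both bounds from a Taylor expansion and the inequalities of Jensen and Markov.
The estimation error bound is obtained in full generality, with one constant improved.
The printed assumptions of the excess risk bound cannot be satisfied, so we weaken them to a standard form.
We then obtain the stated rate and confidence level, without a logarithmic factor, for all exponents outside one borderline case.
In that case we show that a logarithm is unavoidable and find its exact power.
\end{abstract}

\section{Introduction}
\label{s:intro}
In many classification tasks, confirmed examples of one class are available, together with a pool of examples whose classes are unknown.
Positive-unlabeled (PU) learning asks for a classifier trained on these two samples alone.
When the class-prior is known, the classification risk can be estimated without any negative example, which opens the way to empirical risk minimization \citep{du2014, kiryo2017}.

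\citet{kwon2019} observed that minimizing the hinge risk in this setting amounts to evaluating a weighted integral probability metric (WIPM).
Over a ball in a reproducing kernel Hilbert space (RKHS), the solution is explicit, and they named it the weighted maximum mean discrepancy (WMMD) classifier.
Their analysis gives an estimation error bound for a general hypothesis space (their Theorem 2) and culminates in an explicit rate for the excess risk of the WMMD classifier (their Theorem 3).

Both proofs import their hardest step.
The first quotes Talagrand's inequality with the constants of \citet{bousquet2002}, in the form recorded by \citet{sriperumbudur2012}.
The second quotes a supremum-norm bound for kernel density estimators from \citet{jiang2017}.
The latter bound has a factor $\sqrt{\log n}$ in its stochastic term, which is dropped in the quotation, so that argument reaches the announced rate only up to a logarithm.

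In this paper, we replace both steps by direct computations.
For the estimation error, we integrate out one observation at a time, at the cost of a slight dilation of its summand.
For the excess risk, we bound the probability that a given subset of a lattice is misclassified, sum over subsets, and average over translations of the lattice.
We use no entropy method, covering numbers, Vapnik--Chervonenkis theory, or lemma of \citet{kwon2019}.

Our contributions are as follows:
\begin{itemize}
\item We prove the estimation error bound (Theorem \ref{thm:estimation}) through a short induction that yields Bousquet's inequality itself (Lemma \ref{lem:sup}).
\item We prove the excess risk bound (Theorem \ref{thm:excess}) without uniform control of the density estimators. The same argument covers every confidence level.
\item Theorem \ref{thm:excess} differs from the printed statement in its reading of the smoothness assumption and in one borderline case. We show that these changes are needed (Section \ref{s:assumptions} and Proposition \ref{prop:examples}).
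\end{itemize}

\section{Preliminaries}
In this section, we fix the notation and record the two inequalities shared by our proofs.

\subsection{Problem settings of PU learning}
Let $(X,Y)$ take values in $\mathcal{X}\times\{\pm1\}$, where $\mathcal{X}\subseteq\mathbb{R}^d$.
Write $P_X$ for the law of $X$ and $P_+$ for its law given $Y=1$.
The class-prior $\pi_+=P(Y=1)>0$ is known, and we put $w=2\pi_+$ and $\eta(x)=P(Y=1\mid X=x)$.
We observe $N=\np+\nuu$ independent points $X_1,\dots,X_N$.
The first $\np$ follow $P_+$ and receive the weight $c_i=w/\np$.
The other $\nuu$ follow $P_X$ and receive the weight $c_i=-1/\nuu$.
For a bounded measurable $f$, set
\[
\hat\mu(f)=\sum_{i=1}^N c_if(X_i),\qquad
\mu(f)=\E\hat\mu(f)=w\int f\,dP_+-\int f\,dP_X=\E\{Yf(X)\}.
\]
We denote the misclassification risk by $R_{\ell_{01}}(f)$ and the hinge risk by $R_{\ell_{\rm h}}(f)=\E\max(0,1-Yf(X))$.
As in \citet{kwon2019}, suprema over a hypothesis space are taken to be measurable.

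\subsection{Two elementary inequalities}
For $\lambda,B>0$, a termwise comparison of power series gives
\begin{equation}
e^{\lambda z}\le 1+\lambda z+\psi z^2\quad\text{for }|z|\le B,\qquad
\text{where }\psi=\sum_{m\ge2}\frac{\lambda^mB^{m-2}}{m!}=\frac{e^{\lambda B}-1-\lambda B}{B^2}.
\label{eq:taylor}
\end{equation}
Next, let $(T_u)$ be a bounded, jointly measurable family of random variables, and let $Q$ be a probability measure on the indices $u$.
By Jensen's inequality and Fubini's theorem,
\begin{equation}
\E e^{T_u}\le1\ \text{ for all }u\quad\Longrightarrow\quad \E\exp\Big(\int T_u\,dQ(u)\Big)\le1.
\label{eq:average}
\end{equation}

\section{Estimation error of the empirical WIPM optimizer}
\label{s:wipm}
In this section, we state the estimation error bound and the concentration inequality behind it.
Let $\F$ be a class of measurable functions with $\F=-\F$ and $\|f\|_\infty\le1$ for all $f\in\F$.
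On such a class the hinge loss is linear, so
\begin{equation}
R_{\ell_{\rm h}}(f)=1-\mu(f),\qquad \inf_{f\in\F}R_{\ell_{\rm h}}(f)=1-\sup_{f\in\F}|\mu(f)|.
\label{eq:hinge}
\end{equation}
The last supremum is the WIPM between $P_X$ and $P_+$ with weight $w$.
The estimator $\hat f_\F$ of \citet{kwon2019}, defined there as the negative of an empirical WIPM optimizer, is a maximizer of $\hat\mu$ over $\F$.
With independent uniform signs $\sigma_i$, define
\begin{gather*}
\mathfrak{R}(\F)=\E\sup_{f\in\F}\Big|\frac1{\nuu}\sum_{i>\np}\sigma_if(X_i)\Big|
+w\,\E\sup_{f\in\F}\Big|\frac1{\np}\sum_{i\le\np}\sigma_if(X_i)\Big|,\\
\chi^{(1)}=\frac{w}{\sqrt{\np}}+\frac1{\sqrt{\nuu}},\qquad
\chi^{(2)}=2\Big(\frac w{\np}+\frac1{\nuu}\Big).
\end{gather*}

\begin{theorem}[Estimation error bound]
\label{thm:estimation}
Suppose that every $f\in\F$ satisfies $\|f\|_\infty\le\nu\le1$ and has variance at most $\rho^2$ under both $P_X$ and $P_+$.
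For any $\alpha,\tau>0$, with probability at least $1-e^{-\tau}$,
\[
R_{\ell_{\rm h}}(\hat f_\F)-\inf_{f\in\F}R_{\ell_{\rm h}}(f)
\le 4(1+\alpha)\mathfrak{R}(\F)+2\sqrt{2\tau\rho^2}\,\chi^{(1)}+2\tau\nu\Big(\frac13+\frac1\alpha\Big)\chi^{(2)}.
\]
\end{theorem}

This is Theorem 2 of \citet{kwon2019}, with $1/3$ in place of $2/3$.
It follows from the next lemma, whose statement is due to \citet{bousquet2002}.
Both are proved in Appendix \ref{app:estimation}.

\begin{lemma}[Upper tail of a supremum]
\label{lem:sup}
Let $X_1,\dots,X_N$ be independent.
For each $f$ in a nonempty index set, let $\theta_i(f)$ be a function of $X_i$ with $\E\theta_i(f)=0$, $\E\theta_i(f)^2\le v_i$, and $|\theta_i(f)|\le B$.
Put $Z=\sup_f\sum_i\theta_i(f)$ and $V=\sum_iv_i+2B\,\E Z$.
Then, for $\lambda>0$ and $\psi$ as in \eqref{eq:taylor},
\begin{equation}
\log\E e^{\lambda Z}\le\lambda\,\E Z+\psi V.
\label{eq:mgf}
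\end{equation}
Moreover, for $\tau>0$, we have $Z\le\E Z+\sqrt{2\tau V}+\tau B/3$ with probability at least $1-e^{-\tau}$.
\end{lemma}

The idea is to read the right-hand side of \eqref{eq:mgf} as $\lambda\E(\gamma Z)+\psi\sum_iv_i$, with $\gamma=1+2B\psi/\lambda$.
Since $\gamma Z$ is the supremum of the dilated sums, the inequality can be proved by dilating one summand at a time.

\section{Excess risk of the WMMD classifier}
\label{s:wmmd}
In this section, we turn to the closed-form classifier and its convergence rate.

\subsection{The classifier and the assumptions}
\label{s:assumptions}
Let $\mathcal{X}\subseteq[0,1]^d$ be compact and let $k(x,y)=\exp(-\|x-y\|^2/(2h^2))$.
In the RKHS of $k$, we have $\hat\mu(f)=\langle f,\sum_ic_ik(\cdot,X_i)\rangle$.
By the Cauchy--Schwarz inequality, the maximizer of $\hat\mu$ over the unit ball is a positive multiple of
\[
\hat g(x)=h^{-d}\sum_{i=1}^Nc_ik(x,X_i).
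\]
The WMMD classifier predicts $+1$ where $\hat g>0$ and $-1$ elsewhere.
Its excess risk is $\mathcal{E}=R_{\ell_{01}}(\hat g)-\inf_fR_{\ell_{01}}(f)$, where $f$ ranges over all measurable functions.

Let $S$ be the support of $P_X$, and let $\Leb$ denote Lebesgue measure.
We assume the following.
\begin{itemize}
\item[(A1)] $P_X$ and $P_+$ have densities $p$ and $p_+$, taken to be zero outside $S$.
\item[(A2)] Both densities are $\beta$-H\"older continuous on $S$, for some $\beta\in(0,1)$.
\item[(A3)] We have $p\ge p_{\min}>0$ on $S$.
\item[(A4)] For some $q\in[0,\infty)$ and all small $t>0$, we have $P_X(|2\eta-1|\le t)\le C_{\rm noise}t^q$.
\item[(A5)] For some $c_0>0$, we have $\Leb\{y\in S:\|y-x\|\le\delta\}\ge c_0\delta^d$ for all $x\in S$ and $0<\delta\le1$.
\end{itemize}

\citet{kwon2019} write $\alpha_{\rm H}$ for $\beta$, do not list (A5), and require (A2) on all of $\mathbb{R}^d$.
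Their assumptions imply ours.
Indeed, global H\"older continuity and (A3) force $S$ to contain a ball of fixed radius around each of its points, which gives (A5).
The same observation gives $S=\mathbb{R}^d$, so no distribution meets the printed assumptions, and the printed theorem holds vacuously.
To obtain a statement with content, we require smoothness only on $S$ and retain the consequence (A5).
This is the regular support condition of \citet{audibert2007}, and it holds for $[0,1]^d$ and for every convex body.

\subsection{Explicit excess risk bound}
From now on, we set
\[
n=\min(\np,\nuu),\qquad h=n^{-1/(2\beta+d)},\qquad \eps=h^\beta=(nh^d)^{-1/2}.
\]
The letter $C$ denotes a constant that may change between occurrences.
All constants may depend on the distribution and on $d,\beta,q$, but not on $\np$, $\nuu$, or the confidence level.

\begin{theorem}[Excess risk bound]
\label{thm:excess}
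Assume (A1)--(A5).

(a) For any $\tau>0$, with probability at least $1-e^{-\tau}$,
\[
\mathcal{E}\le C\Big\{n^{-\frac{\beta(1+q)}{2\beta+d}}+(\tau/n)^{\frac{1+q}{2+q}}\Big\}.
\]

(b) If $\beta q\ne d$, then with probability at least $1-1/\np-1/\nuu$,
\begin{equation}
\mathcal{E}\le Cn^{-\frac{\beta(1+q)}{2\beta+d}}.
\label{eq:rate}
\end{equation}
If $\beta q=d$, the same holds with $n/\log n$ in place of $n$ in \eqref{eq:rate}.
\end{theorem}

Inequality \eqref{eq:rate} is the conclusion of Theorem 3 of \citet{kwon2019}, with the same kernel, bandwidth, and confidence level.
To describe the proof, let $g=wp_+-p=(2\eta-1)p$, and let $s(x)$ be $+1$ if $g(x)>0$ and $-1$ otherwise.
The rule $s$ is a Bayes classifier, and disagreeing with it at $x$ raises the conditional error by $|2\eta(x)-1|$.
Hence
\begin{equation}
\mathcal{E}\le\int_M|g(x)|\,dx,\qquad\text{where } M=\{x\in S:s(x)\hat g(x)\le0\}.
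\label{eq:excess}
\end{equation}
The next lemma says that errors on a lattice of mesh $h$ obey a product bound, as independent events would.

\begin{lemma}[Simultaneous errors on a lattice]
\label{lem:lattice}
Assume (A1), (A2), and (A5).
There are constants $a,c>0$ such that, for every translate $\Gamma$ of $h\mathbb{Z}^d$, every $A\subseteq\Gamma\cap S$, and every $t\in[\eps,1]$,
\[
\Prob(A\subseteq M)\le\prod_{x\in A}e^{r(c-2a|g(x)|/t)},\qquad\text{where } r=t^2/\eps^2.
\]
\end{lemma}

Summing over $A$ bounds an exponential moment of a Riemann sum for the integral in \eqref{eq:excess}.
Averaging over translates by \eqref{eq:average} turns that sum into the integral, with no discretization error.
The details are in Appendix \ref{app:excess}.

The following proposition shows that neither the borderline logarithm nor (A5) can be removed.
It is not used in the proofs of the theorems, and is proved in Appendix \ref{app:examples}.

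\begin{proposition}[Limits of the excess risk bound]
\label{prop:examples}
Let $\np=\nuu=n$.

(a) Whenever $\beta q=d$, there are a distribution satisfying (A1)--(A5) and a constant $c_1>0$ such that, for all large $n$,
\[
\Prob\Big\{\mathcal{E}\ge c_1(n/\log n)^{-\frac{\beta(1+q)}{2\beta+d}}\Big\}>\frac2n.
\]

(b) For $d=1$ and $\beta q>\beta+1$, there is a distribution satisfying (A1)--(A4) for which the conclusion of Theorem \ref{thm:excess}(b) fails for every constant $C$.
\end{proposition}

\section{Related work}

\textbf{Concentration of suprema:}
\citet{talagrand1996} proved his inequality by induction on the coordinates, and \citet{panchenko2001} shortened its main technical lemma.
\citet{ledoux1997} introduced the entropy method for this problem; \citet{ledoux2019} gives a streamlined account without sharp constants.
The usual proof of Lemma \ref{lem:sup} combines tensorization of entropy, a modified logarithmic Sobolev inequality, a calculus lemma, and a differential inequality \citep{bousquet2002, boucheron2013}.
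Closest in spirit to ours is the infimum-convolution approach of \citet{maurey1991}, which \citet{samson2007} developed into sharp bounds for suprema.
We borrow the coordinatewise use of convexity from these inductive arguments.
Our second moment estimate \eqref{eq:second} is the one behind the known bound $\mathrm{Var}(Z)\le V$ \citep[Chapter 11]{boucheron2013}.
The step that we have not seen elsewhere is to absorb the last term of \eqref{eq:second} into a dilation, which closes the induction without a general functional inequality.

\textbf{Fast rates in classification:}
\citet{audibert2007} obtained the rate \eqref{eq:rate} in expectation for a supervised plug-in rule, from pointwise deviation bounds.
Pointwise bounds carry no information on simultaneous errors, which is what we use to keep that rate at confidence $1-1/n$.
Our treatment of $\beta q>d$ follows their observations that smoothness limits the noise exponent and that a gap around $\eta=1/2$ gives exponentially small errors.
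\citet{kerkyacharian2014} proved tails of the form in Theorem \ref{thm:excess}(a) for supervised minimizers of the empirical misclassification risk, under entropy conditions.
Averaging over lattices is a continuous version of the device of \citet{hoeffding1963} for $U$-statistics and $m$-dependent sums.
Proposition \ref{prop:examples}(a) uses the standard change-of-measure method.

\section{Concluding remarks}
Both risk bounds of \citet{kwon2019} follow from direct estimates of a moment generating function.
For the excess risk, working with the integral rather than the supremum norm also removes the logarithm wherever the stated rate is valid.
Neither argument requires identically distributed observations, so the two-sample structure of PU learning needs no separate treatment.

\appendix

\section{Proofs for Section \ref{s:wipm}: Estimation error bound}
\label{app:estimation}

\subsection{Proof of Lemma \ref{lem:sup}}
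\begin{proof}
Fix $\lambda>0$ and put $\gamma=1+2B\psi/\lambda\ge1$.

[Step 1] We claim that, for each $j$ and every bounded family of real numbers $(a_f)$,
\begin{equation}
\log\E\exp\Big(\lambda\sup_f\{a_f+\theta_j(f)\}\Big)\le\psi v_j+\lambda\,\E\sup_f\{a_f+\gamma\theta_j(f)\}.
\label{eq:onestep}
\end{equation}
Subtracting a constant, we may assume $\sup_fa_f=0$.
Put $U_f=a_f+\theta_j(f)$ and $U=\sup_fU_f$, so that $|U|\le B$.
Since $U_f\le U\le B$, we have $U^2-U_f^2\le2B(U-U_f)$.
Taking expectations gives $\E U^2\le v_j+a_f^2+2B(\E U-a_f)$, and letting $a_f\to0$ yields
\begin{equation}
\E U^2\le v_j+2B\,\E U.
\label{eq:second}
\end{equation}
By \eqref{eq:taylor} and $\log z\le z-1$,
\[
\log\E e^{\lambda U}\le\lambda\,\E U+\psi\,\E U^2\le\psi v_j+\lambda\,\E(\gamma U).
\]
Finally, $\gamma a_f\le a_f$ gives $\gamma U\le\sup_f\{a_f+\gamma\theta_j(f)\}$, which proves \eqref{eq:onestep}.

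[Step 2] Let $\E_j$ integrate over $X_j$, and let $\E_{\le j}$ integrate over $X_1,\dots,X_j$.
For $0\le j\le N$, define
\[
Z_j=\sup_f\Big\{\sum_{i\le j}\theta_i(f)+\gamma\sum_{i>j}\theta_i(f)\Big\},\qquad
\Lambda_j=\log\E_{\le j}e^{\lambda Z_j}.
\]
Thus $\Lambda_0=\lambda\gamma Z$ and $\Lambda_N=\log\E e^{\lambda Z}$.
For $j\ge1$,
\[
e^{\Lambda_j}\le e^{\psi v_j}\,\E_{\le j-1}\exp(\lambda\,\E_jZ_{j-1})\le e^{\psi v_j}\exp(\E_j\Lambda_{j-1}).
\]
The first inequality is \eqref{eq:onestep} with all variables except $X_j$ held fixed.
The second is \eqref{eq:average} for the expectation $\E_{\le j-1}$, with the index $u=X_j$ and $T_u=\lambda Z_{j-1}-\Lambda_{j-1}$.
Hence $\E\Lambda_j\le\psi v_j+\E\Lambda_{j-1}$.
Summing over $j$ gives $\log\E e^{\lambda Z}\le\psi\sum_jv_j+\lambda\gamma\,\E Z$, which is \eqref{eq:mgf}.

[Step 3] For $y>0$, take $\lambda=y/(1+By/3)$.
Since $m!\ge2\cdot3^{m-2}$, we have $\psi/\lambda\le\lambda/\{2(1-\lambda B/3)\}=y/2$.
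Also $V\ge0$, because $\E Z\ge0$.
By \eqref{eq:mgf} and Markov's inequality, with probability at least $1-e^{-\tau}$,
\[
Z-\E Z\le\frac{\psi V+\tau}{\lambda}\le\frac{yV}2+\frac\tau y+\frac{\tau B}3.
\]
Choose $y=\sqrt{2\tau/V}$, or let $y\to\infty$ if $V=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:estimation}}
\begin{proof}
Apply Lemma \ref{lem:sup} with $\theta_i(f)=c_i\{f(X_i)-\E f(X_i)\}$, $B=\nu\chi^{(2)}$, and $v_i=\rho^2c_i^2$, noting that $\sum_iv_i\le(\rho\chi^{(1)})^2$.
Because $\F=-\F$, we have $Z=\sup_{f\in\F}|\hat\mu(f)-\mu(f)|$.
Because $\hat f_\F$ maximizes $\hat\mu$, Equation \eqref{eq:hinge} shows that the estimation error is at most $2Z$.
With independent copies $X_i'$ of $X_i$, the usual symmetrization gives
\[
\E Z\le\E\sup_f\Big|\sum_ic_i\{f(X_i)-f(X_i')\}\Big|
=\E\sup_f\Big|\sum_i\sigma_ic_i\{f(X_i)-f(X_i')\}\Big|\le2\mathfrak{R}(\F).
\]
Moreover,
\[
\sqrt{2\tau V}\le\sqrt{2\tau\rho^2}\,\chi^{(1)}+2\sqrt{\tau B\,\E Z}
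\le\sqrt{2\tau\rho^2}\,\chi^{(1)}+\alpha\,\E Z+\tau B/\alpha.
\]
Inserting these two estimates in the tail bound of Lemma \ref{lem:sup} and multiplying by two proves the theorem.
\end{proof}

\section{Proofs for Section \ref{s:wmmd}: Excess risk bound}
\label{app:excess}
By (A2) and the compactness of $S$, the densities are bounded, and $|g(x)-g(y)|\le L\|x-y\|^\beta$ on $S$ for some $L>0$.

\subsection{Proof of Lemma \ref{lem:lattice}}
\begin{proof}
For $x,y\in S$, we have $s(x)g(y)\ge|g(x)|-L\|x-y\|^\beta$.
Together with (A5) for $\delta=h$, this gives
\begin{equation}
s(x)\,\E\hat g(x)=h^{-d}\int_Sk(x,y)s(x)g(y)\,dy\ge2a|g(x)|-b\eps,
\label{eq:bias}
\end{equation}
where $2a=c_0e^{-1/2}$ and $b=L\int\|z\|^\beta e^{-\|z\|^2/2}dz$.

Put $\varphi(y)=\sum_{x\in A}s(x)k(x,y)$ and $\kappa=\sup_y\sum_{z\in\mathbb{Z}^d}e^{-\|z-y\|^2/2}<\infty$.
Since $A\subseteq\Gamma$,
\[
|\varphi|\le\kappa,\qquad \E\varphi(X_i)^2\le\kappa\sum_{x\in A}\E k(x,X_i)\le Ch^d|A|.
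\]
Now write
\[
W=\frac rt\sum_{x\in A}s(x)\{\E\hat g(x)-\hat g(x)\}=\sum_{i=1}^NW_i,\qquad
W_i=tnc_i\{\E\varphi(X_i)-\varphi(X_i)\},
\]
where we used $r=nh^dt^2$.
The $W_i$ are independent and centered.
From $|c_i|\le2/n$, $\sum_ic_i^2\le5/n$, and $t\le1$, we obtain $|W_i|\le4\kappa$ and $\sum_i\E W_i^2\le Cr|A|$.
Inequality \eqref{eq:taylor} with $\lambda=1$ and $B=4\kappa$ therefore gives
\[
\E e^W\le\prod_i(1+C\,\E W_i^2)\le e^{Dr|A|}
\]
for a constant $D$.
If $A\subseteq M$, then \eqref{eq:bias} and $\eps\le t$ imply $W\ge r\sum_{x\in A}(2a|g(x)|/t-b)$.
Markov's inequality proves the lemma with $c=D+b$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:excess}}
\begin{proof}
Put $t=\max\{\eps,(\tau/n)^{1/(2+q)}\}$.
For (a), it suffices to show $\mathcal{E}\le Ct^{1+q}$, and we may assume $t\le1$ because $\mathcal{E}\le1$.
Let $r=t^2/\eps^2\ge1$ and $G(x)=a|g(x)|/t$.

[Step 1] Fix a translate $\Gamma$ of $h\mathbb{Z}^d$.
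We sum over the possible values $A$ of $\Gamma\cap M$ and use Lemma \ref{lem:lattice}:
\begin{align*}
\E\exp\Big(r\sum_{x\in\Gamma\cap M}G(x)\Big)
&\le\sum_{A\subseteq\Gamma\cap S}\Prob(A\subseteq M)\prod_{x\in A}e^{rG(x)}\\
&\le\prod_{x\in\Gamma\cap S}\big(1+e^{r(c-G(x))}\big)
\le\exp\Big(r\sum_{x\in\Gamma\cap S}e^{c-G(x)}\Big).
\end{align*}
The last step uses $1+z^r\le(1+z)^r\le e^{rz}$ for $z\ge0$.
In other words, $F=G\mathbf{1}_M-e^{c-G}\mathbf{1}_S$ satisfies $\E\exp(r\sum_{x\in\Gamma}F(x))\le1$.

[Step 2] Take $\Gamma=h(u+\mathbb{Z}^d)$.
The average of $r\sum_{x\in\Gamma}F(x)$ over $u\in[0,1)^d$ is $rh^{-d}\int F=nt^2\int F$.
Thus \eqref{eq:average} gives $\E\exp(nt^2\int F)\le1$.
By Markov's inequality and \eqref{eq:excess}, with probability at least $1-e^{-\tau}$,
\begin{equation}
\frac{a\mathcal{E}}t\le\int_MG\le e^c\int_Se^{-G}+\frac\tau{nt^2}.
\label{eq:main}
\end{equation}
After enlarging its constant, (A4) holds for all positive arguments.
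With (A3), it gives
\begin{equation}
\Leb\{x\in S:|g(x)|\le z\}\le p_{\min}^{-1}P_X(|2\eta-1|\le z/p_{\min})\le Cz^q\qquad(z>0).
\label{eq:margin}
\end{equation}
Hence $\int_Se^{-G}=\int_0^\infty e^{-z}\,\Leb\{x\in S:G(x)\le z\}\,dz\le Ct^q$.
Since $\tau/(nt^2)\le t^q$, Inequality \eqref{eq:main} proves (a).

[Step 3] For (b), we may assume $n\ge2$, and a failure probability of $1/n$ is enough.
If $\beta q\le d$, take $\tau=\log n$ in (a).
This gives both asserted bounds, because $1/(2+q)$ exceeds $\beta/(2\beta+d)$ when $\beta q<d$ and equals it when $\beta q=d$.

Suppose that $\beta q>d$.
If $g$ vanished at a point of $S$, then (A5) and \eqref{eq:margin} with $z=L\delta^\beta$ would give $c_0\delta^d\le C\delta^{\beta q}$ for all $\delta\in(0,1]$, which is impossible.
By compactness, $|g|\ge g_0>0$ on $S$.
Apply Lemma \ref{lem:lattice} to single points, with $t=\eps$.
Since $\int|g|\le1$, Inequality \eqref{eq:excess} gives $\E\mathcal{E}\le e^{c-2ag_0/\eps}$.
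Thus $\mathcal{E}\le ne^{c-2ag_0/\eps}$ with probability at least $1-1/n$, and this bound decays faster than every power of $n$.
\end{proof}

\section{Proof of Proposition \ref{prop:examples}}
\label{app:examples}
\begin{proof}[Proof of (a)]
On $S=[0,1]^d$, take $p=1$, $g(x)=(\|x\|/\sqrt d)^\beta$, and $\eta=(1+g)/2$.
Then $w=1+\int_Sg\ge1$ and $p_+=(1+g)/w$, and (A1)--(A5) hold with $q=d/\beta$.
Define $\delta$ by $\delta^{2\beta+d}=\log n/(16n)$, so that $\delta\to0$ and $\delta/h\to\infty$.
For large $n$, put
\[
g'=g-2\delta^\beta\mathbf{1}_{[0,\delta]^d}+2\delta^\beta\mathbf{1}_{[1-\delta,1]^d}
\]
on $S$, and $g'=0$ elsewhere.
Let $\Prob'$ be the law of the data when the positive sample has the density $p_+'=(1+g')/w$ on $S$.
We leave the weights $c_i$ unchanged, so $\E'\hat g(x)=\int e^{-\|z\|^2/2}g'(x+hz)\,dz$.

Let $x\in J=[\delta/3,2\delta/3]^d$.
Then $g'(x+hz)\le-\delta^\beta$ for $\|z\|\le\delta/(3h)$, and $g'(x+hz)\le\delta^\beta(3+\|z\|^\beta)$ for all $z$.
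Hence $\E'\hat g(x)\le-\delta^\beta\{(2\pi)^{d/2}-o(1)\}$ uniformly on $J$.
The variance of $\hat g(x)$ under $\Prob'$ is at most $C\eps^2=o(\delta^{2\beta})$, so Chebyshev's inequality gives $\sup_{x\in J}\Prob'(\hat g(x)\ge0)\to0$.
Let $H$ be the event that $\hat g<0$ on at least half of the volume of $J$.
By Fubini's theorem and Markov's inequality, $\Prob'(H)\to1$.

The Cauchy--Schwarz inequality, applied to the likelihood ratio, gives
\[
\Prob'(H)^2\le\Prob(H)\Big(1+\int_S\frac{(p_+'-p_+)^2}{p_+}\Big)^n
\le\Prob(H)(1+8\delta^{2\beta+d})^n\le\sqrt n\,\Prob(H).
\]
Thus $\Prob(H)>2/n$ for large $n$.
Since $g\ge(\delta/3)^\beta$ on $J$, we have $\mathcal{E}\ge(\delta/3)^{\beta+d}/2$ on $H$.
The claim follows from $\beta+d=\beta(1+q)$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $I_j=[2^{-j},2^{-j}+2^{-j^2}]$, let $P_X$ be uniform on $S=\{0\}\cup\bigcup_{j\ge2}I_j$, and let $\eta=3/4$.
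Then $P_+=P_X$, and (A1)--(A4) hold for all $\beta$ and $q$.
Take $n=2^{j^2}$, so that $P_X(I_j)=m/n$ with $m=1/\Leb(S)$.
With probability tending to $e^{-m}(1-e^{-m})>0$, the interval $I_j$ contains an unlabeled point and no positive point.

The interval $I_j$ has length at most $h$ and lies at distance at least $2^{-j-2}$ from the rest of $S$.
For large $j$, we also have $2^{-j}/h\ge n^{1/4}$.
On the above event, therefore,
\[
h\hat g(x)\le we^{-\sqrt n/32}-e^{-1/2}/n<0\qquad(x\in I_j)
\]
for large $j$, and so $\mathcal{E}\ge m/(2n)$.
When $\beta q>\beta+1$, the right-hand side of \eqref{eq:rate} is $o(1/n)$, which proves the claim.
\end{proof}

\end{document}
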